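# Variance Exponents for Particle MCMC in a Gaussian Change-point Model with Rare Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle MCMC for change-point models estimates the likelihood with a filter which retains $N$ candidate locations for the latest change. We ask what one more particle is worth when $N\ge2$ is fixed and the number $T$ of observations grows. The model is Gaussian with piecewise constant mean and prior change probability $T^{-\beta}$, $\beta\ge20$. The true changes have fixed sizes and occur at fixed fractions of the record. With one true change, the relative second moment of the estimate is at most $T^{1/(2^N-2)+o(1)}$. This exponent is exact when the prior variance of a segment mean does not exceed the noise variance, so that each extra particle takes roughly a square root of the variance. With two true changes, the relative second moment is at least $T^{1/2-o(1)}$ for every fixed $N$. The same bounds hold for the mean holding time of the particle Metropolis–Hastings sampler at a fixed parameter value.

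## 1 Introduction

Exact Bayesian filtering in a multiple change-point model keeps a weight for each possible location of the latest change, and so costs $T^2$ operations on $T$ observations. The sequential Monte Carlo (SMC) method of Fearnhead and Liu [2007] keeps only $N$ locations, chosen by the optimal resampling rule of Fearnhead and Clifford [2003]. Whiteley et al. [2011] placed this filter inside particle MCMC [Andrieu et al., 2010]. Their particle marginal Metropolis–Hastings (PMMH) sampler is valid for every $N$, and in their experiments it performed well with $N$ far below $T$.

However, validity does not tell us how to choose $N$. A standard guide is the relative second moment of the likelihood estimate [Deligiannidis and Lee, 2018, Sherlock, 2024]. For ordinary particle filters on stable models, the relative variance is of order $T/N$ once $N$ is of order $T$ [Cérou et al., 2011, Bérard et al., 2014]. Those results do not apply here, because the change-point filter has no random proposals and never duplicates a particle. The guarantees of Fearnhead and Clifford [2003] and Fearnhead and Liu [2007] bound errors introduced by resampling, but do not give this second moment. More recent work treats the validity of conditional resampling schemes [Finke et al., 2026], or replaces deletion by merging [Yang et al., 2026].

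A particular feature of the version used by Whiteley et al. [2011] is that each step creates one particle and deletes exactly one. The same step defines variance-optimal reservoir sampling [Cohen et al., 2011], where the weights do not change between steps. In the filter they decay with age, and the particles compete for a fixed number of places.

The contribution of this paper is to show that this competition produces a law quite unlike $1/N$. We work with Gaussian segments, changes of fixed size, and a prior change probability $T^{-\beta}$ with $\beta\ge20$. For data with one change, the second moment grows with exponent at most $1/(2^N-2)$, with equality if the prior variance is at most the noise variance. For data with two changes, the exponent is at least $1/2$ for every fixed $N$. We know of no earlier result of either kind.

Section 2 sets out the model and section 3 the filter. The theorems are in section 4 and their limitations are discussed in section 5. All proofs are in the appendix.

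## 2 Multiple Change-point Model

### 2.1 Bayesian Model

Each of the times $1,\dots,T-1$ is a change-point with probability $p$, independently. Within a segment the observations are i.i.d. $\mathcal N(\mu,1)$, and the segment means $\mu$ are i.i.d. $\mathcal N(\eta,\kappa)$. This is the well-log model of Whiteley et al. [2011] with the noise scaled to unit variance. The parameter $\theta=(p,\eta,\kappa)$ is treated as given, as it is in a single run of the filter.

### 2.2 The Data

We consider the following assumptions.

**(A1)** The observations are independent, with $y_n\sim\mathcal N(\mu^*_n,1)$. The sequence $\mu_n^*$ is constant except for $K\in\{1,2\}$ jumps, immediately after times $\tau_i=\lfloor t_iT\rfloor$. The levels of $\mu^*$ and the distinct increasing fractions $t_i\in(0,1)$ do not depend on $T$.

**(A2)** The values $\eta\in\mathbb R$ and $\kappa>0$ are fixed, and $p=T^{-\beta}$ for a fixed $\beta\ge20$.

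Put $\tau_0=0$, $\tau_{K+1}=T$ and $\rho=p/(1-p)$. By shifting the data and $\eta$, we take the first level to be zero.

Let $M(x,n)$ be the marginal likelihood of $y_{x+1:n}$ as a single segment, divided by the true density of these observations. Let $L(x,n)$ be the corresponding ratio with the likelihood maximised over $\mu$, and set $L(n,n)=1$. For $x<j\le n$,

$$M(x,n)\le M(x,j)L(j,n),\qquad L(x,n)\le L(x,j)L(j,n).$$

## 3 Computational Methods

### 3.1 SMC

Particle $x$ is the hypothesis that the latest change-point is $x$. Thus particle $0$ is the hypothesis of no change. Each particle has a multiplier $u_n(x)$, equal to $1$ for $n\le x$. With the convention $\rho Z_0=1$, the filter is as follows.

**SMC Forward Filtering.** At step $n=1,\dots,T$:

- Form the *pool*, consisting of the particles alive at time $n-1$ and the *newborn* $n-1$. Their weights are
$$w_n(x)=\rho Z_xM(x,n)u_{n-1}(x),\qquad Z_n=\sum_xw_n(x).$$
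- If $n\le N$, keep every particle and set $\alpha_n=0$, $d_n\equiv0$. Otherwise choose the *threshold* $\alpha_n$ so that the numbers $d_n(x)=(1-w_n(x)/\alpha_n)_+$ sum to one over the pool. Delete exactly one particle, choosing $x$ with probability $d_n(x)$.
- The remaining particles are *alive at time $n$*. For them set $u_n(x)=u_{n-1}(x)/(1-d_n(x))$. A deleted particle has multiplier zero from then on.

A survivor leaves step $n$ with weight

$$w_n^+(x)=\rho Z_xM(x,n)u_n(x)=\max\{w_n(x),\alpha_n\}.$$

For $n\ge2$ we write $g_n=M(n-1,n)$, and $b_n=\rho Z_{n-1}g_n$ for the newborn's weight.

This is the forward filter of Whiteley et al. [2011, section 3.3] with unnormalised weights. Their $C_n$ is $Z_n/\alpha_n$. Since only one particle is deleted, the law of their stratified resampling step is determined by its marginals. Their estimate $\hat p_\theta(y_{1:T})$ equals $Z_T$ times a factor which depends only on $p$ and the true density of the data.

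### 3.2 Particle Marginal Metropolis Hastings

Throughout, $\mathbb P$ and $\mathbb E$ refer to the resampling, with the data held fixed. The estimate is unbiased, so $\zeta=\hat p_\theta(y_{1:T})/p_\theta(y_{1:T})=Z_T/\mathbb EZ_T$. Our object of study is

$$V_N=\mathbb E\zeta^2=1+\operatorname{var}\zeta .$$

With $\theta$ held fixed, PMMH proposes an independent run $\zeta'$ and accepts it with probability $1\wedge\zeta'/\zeta$. In equilibrium, $\zeta$ has its size-biased law [Andrieu and Roberts, 2009]. The *mean holding time* is the expected number of iterations until the next acceptance, starting from equilibrium.

## 4 Variance of the Likelihood Estimate

### 4.1 Main Results

We first consider data with a single change.

**Theorem 1.** *Assume (A1) with $K=1$ and (A2). Fix $N\ge2$ and $\varepsilon>0$. With probability tending to one over the data as $T\to\infty$:*

1. *$V_N\le T^{1/(2^N-2)+\varepsilon}$.*
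2. *If additionally $\kappa\le1$, then $V_N\ge T^{1/(2^N-2)-\varepsilon}$.*

For $N=2,3,4,5$ the exponents are $1/2$, $1/6$, $1/14$ and $1/30$. Averaging a fixed number of independent runs would leave the exponent unchanged. The condition in part 2 includes the unit information prior $\kappa=1$.

A second change removes this rapid improvement.

**Theorem 2.** *Assume (A1) with $K=2$ and (A2). Fix $N\ge2$ and $\varepsilon>0$. With probability tending to one over the data as $T\to\infty$, we have $V_N\ge T^{1/2-\varepsilon}$.*

**Corollary.** *Under their respective assumptions, the bounds of Theorems 1 and 2 also hold for the mean holding time of PMMH with $\theta$ held fixed.*

### 4.2 Origin of the Exponents

The following description is informal. Measure weights in units of a typical newborn weight. Before the first change, a particle of age $\ell$ has weight about $\ell^{-1/2}$ times its multiplier. If the threshold stays below $a$, a newborn therefore reaches age $\ell$ with probability at least $\ell^{-1/2}/a$. Such a particle appears about every $a\sqrt\ell$ steps.

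Apply this argument again within that particle's lifetime. A spell with threshold below $a$ fills $k$ places with new particles once its length reaches $t_k$, where

$$t_0=1,\qquad t_k=a\sqrt{t_{k-1}},\qquad\text{so that}\qquad t_k=a^{2-2^{1-k}}.$$

There are $N-1$ places besides that of particle $0$. Setting $t_{N-1}=T$ gives $a=T^{1/2+1/(2^N-2)}$, and the threshold is this high at the change with probability about $T^{-1/2}$. The true change-point is then retained with probability $1/a$ and inflated by $a$. The resulting contribution to $V_N$ is $aT^{-1/2}$.

With two changes, particles close to the first change can occupy $N-1$ places until the second arrives. The filter then has a single free place, as it does when $N=2$.

## 5 Discussion

Under the assumptions of Theorem 1, five particles give a mean cost of at most $T^{31/30+o(1)}$ for the next accepted move, against $T^2$ for exact filtering. Theorem 2 shows that this does not persist with a second change.

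The results have several limitations.

- The condition $\beta\ge20$ makes the feedback from other particles to the newborn's weight negligible before the first change. The exponents do not depend on $\beta$, but the proofs do not cover the natural choice $p\asymp1/T$.
- The condition $\kappa\le1$ limits the effect of single outlying observations on the threshold. We do not know whether the exponent is exact for larger $\kappa$.
- For two changes we prove only a lower bound.
- Second moments and mean holding times can be dominated by rare runs. The lower bounds do not imply that a typical run is poor, and we make no claim about the particle Gibbs sampler.

## 6 Appendix

### 6.1 Notation and Properties of the Filter

We write $A\lesssim B$ if $A\le T^{\varepsilon_T}B$ for a deterministic sequence $\varepsilon_T\to0$ which does not depend on running indices or on the resampling. The letters $c,C$ denote positive constants. Let $\|\cdot\|$ be the $L^2(\mathbb P)$ norm, and let $\mathcal F_n$ be generated by the first $n$ resampling steps. The quantities $w_n$, $Z_n$ and $\alpha_n$ are $\mathcal F_{n-1}$-measurable. Put

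$$\tau=\tau_1,\quad m=N-1,\quad v=\rho T^{-1/2},\quad h=\lceil\log^2T\rceil,$$

$$\gamma_k=\frac1{2-2^{1-k}},\qquad \chi=\gamma_m-\frac12=\frac1{2^N-2}.$$

An alive particle has *rank* $k$ if it is the $k$th youngest alive particle. We use four elementary properties.

**(P1)** For $n>N$, the threshold exceeds at least two weights in the pool and is at most the sum of any two. Indeed each $d_n(x)<1$, and $d_n(x)+d_n(x')\le1$. Hence a particle other than the newborn gains at most $b_n$ from resampling, and has $d_n(x)\le b_n/\alpha_n$.

**(P2)** Each $u_n(x)$ is a martingale. A product of multipliers of distinct particles is a supermartingale, because $1-\sum d_n(x)\le\prod(1-d_n(x))$.

**(P3)** The rank of a surviving particle never decreases, since each step adds a younger particle and deletes at most one.

**(P4)** Suppose that $z$ and a set $X\not\ni z$ are in the pool, and none of them is the newborn. Given that $z$ survives step $n$, a member of $X$ is deleted with probability $\sum_{x\in X}d_n(x)/(1-d_n(z))$. This vanishes unless $\alpha_n>\min_Xw_n$. By (P1) it is at most $2Nb_n/\alpha_n$, and hence at most $2Nb_n/\min_Xw_n$.

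As in rejection control [Liu et al., 1998], the multiplier of a survivor is a running maximum:

$$u_n(x)=1\vee\max_{x<j\le n}\frac{\alpha_j}{\rho Z_xM(x,j)}.\tag{1}$$

By (P1), if $x$ is alive at time $s$ and in the pool at step $n>s$, then

$$w_n(x)\le w_s^+(x)\frac{M(x,n)}{M(x,s)}+\sum_{s<j<n}b_j\frac{M(x,n)}{M(x,j)}.\tag{2}$$

### 6.2 Properties of the Data

Let $J_i=\{n:|n-\tau_i|\le h\}$ and $J=\{0,T\}\cup J_1\cup J_K$. Let $\xi_n=\max_{x<n}(n-x)^{1/2}M(x,n)$.

**Lemma 1.** *Under (A1), the following hold with probability tending to one.*

**(D1)** *$M(x,n)\le C(n-x)^{-1/2}L(x,n)$. If $\tau_{i-1}-k\le x<n\le\tau_i+k$ with $0\le k\le h$, then $M(x,n)\gtrsim e^{-Ck}(n-x)^{-1/2}$.*

**(D2)** *$L(x,n)\lesssim T$. If $[x,n]$ meets $J$, then $L(x,n)\lesssim1$. If $[x,n]\supset[\tau_i-k,\tau_i+k]$ with $1\le i\le K$ and $k\le h$, then $L(x,n)\lesssim e^{-ck}$.*

**(D3)** *For $j\in J_1$, $M(0,j-1)\lesssim M(0,j)$. If $K=1$, then also $M(x,T)/M(x,j)\lesssim T^{-1/2}$ for all $x<j$.*

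**(D4)** *There is $\ell_*\lesssim1$ with the following property. If $\ell\ge\ell_*$ and $x+\ell\le\tau$, then some interval $(s,s+t]\subset(x+1,x+\ell]$ with $t\gtrsim\ell$ has $M(x,j)\lesssim\ell^{-1/2}$ for all its $j$.*

**(D5)** *If $\kappa\le1$ and $\lambda\in[0,1)$ is fixed, then $\sum_{\tau-\ell<n\le\tau}g_n\xi_n^\lambda\lesssim\ell$ for all $\ell\le\tau$.*

*Proof.* It suffices to prove each bound with a factor $T^\varepsilon$ for every fixed $\varepsilon$, and then let $\varepsilon$ decrease slowly. A block of $\ell$ observations with sum $S$, inside the first true segment, has

$$M=(1+\kappa\ell)^{-1/2}\exp\Big\{\frac{(S+\eta/\kappa)^2}{2(\ell+1/\kappa)}-\frac{\eta^2}{2\kappa}\Big\}\ge c\,\ell^{-1/2},\qquad L=e^{S^2/2\ell}.\tag{3}$$

The same holds in the other segments after a shift. For a Brownian motion $B$ and $\lambda<1$, the Gaussian maximal inequality on intervals $[s,s/\lambda]$ gives

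$$\Pr\Big(\sup_{1\le t\le2T}B_t^2/2t>z\Big)\le C_\lambda(\log T)e^{-\lambda z}.\tag{4}$$

(D2). Apply (4) from each of the $T$ possible endpoints, and separately from the $O(h)$ endpoints in $J$. This gives the first two bounds within true segments. Splitting an interval at points of $J$ gives them in general. Let $\bar y_\pm$ be the means of the $k$ observations on either side of $\tau_i$. Then

$$L(\tau_i-k,\tau_i+k)=L(\tau_i-k,\tau_i)L(\tau_i,\tau_i+k)e^{-k(\bar y_+-\bar y_-)^2/4}.$$

If the jump is $\delta$, the second bound gives $k(\bar y_+-\bar y_-)^2\ge k\delta^2/2-o(\log T)$. The third bound follows.

(D1). The upper bound holds because the prior density of $\mu$ is bounded. For the lower bound, first normalise by the density of the $i$th level throughout and use (3). An overhanging piece of length $j\le k$ changes this by a factor $\exp(-\delta^2j/2\pm\delta S)$, where $S$ is its noise sum. By (D2), $|S|\le j+o(\log T)$.

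(D3). Let $\mathcal N(\hat\mu,s^2)$ be the posterior of $\mu$ given $y_{x+1:j}$. If $j-x>h^2$ and $|j-\tau|\le h+1$, then $\hat\mu=o(1)$ by (D2). Also $y_j^2=o(\log T)$ on $J_1$. The first claim follows by inspecting the Gaussian predictive density of $y_j$. For the second, let $\bar y$ be the mean of $y_{j+1:T}$ and $\varphi$ the normal density. Then

$$\frac{M(x,T)}{M(x,j)}=L(j,T)\Big(\frac{2\pi}{T-j}\Big)^{1/2}\varphi\big(\bar y;\hat\mu,s^2+(T-j)^{-1}\big).$$

The last factor is $O(h)$ if $j-x\le h^2$. Otherwise it is $O(1)$, since $\bar y-\hat\mu=\delta+o(1)$.

(D4). Let $S_j=y_{x+1}+\dots+y_{x+j}$. Call a scale $i\ge1$ with $x+2h^i\le\tau$ *good* for $x$ if

$$|S_j-S_{2h^{i-1}}|\le(\varepsilon h^i\log T)^{1/2}\quad\text{for }2h^{i-1}\le j\le2h^i.$$

Different scales are independent, and each fails with probability at most $2T^{-\varepsilon/4}$. By a union bound, with probability tending to one no $x$ has $\lceil8/\varepsilon\rceil$ consecutive failures. By (D2), $|S_{2h^{i-1}}|\le h^{i/2}$. On a good scale, therefore, $M(x,x+j)\le CT^\varepsilon h^{-i/2}$ for $h^i<j\le2h^i$. Choose a good scale among the $\lceil8/\varepsilon\rceil$ largest with $2h^i\le\ell$.

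(D5). Weighting the law of the data by $g_n$ makes $y_n\sim\mathcal N(\eta,1+\kappa)$. The sums $y_{n-j+1}+\dots+y_n$, $j\ge1$, are then jointly distributed as $\eta+B_{j+\kappa}$. Since $j+\kappa\le j+1/\kappa$, (3) and (4) show that $g_n\xi_n^\lambda$ has mean $O(\log T)$. Apply Markov's inequality for each dyadic $\ell$. ∎

From now on the data satisfy Lemma 1, (A2) holds, and $T$ is large.

### 6.3 Preliminary Estimates

Define

$$B_j=b_j+w_j^+(j-1),\quad \Gamma(j,n)=\max_{x<j}\frac{M(x,n)}{M(x,j)}\le L(j,n),\quad R_n=(N+1)\sum_{j=2}^nB_j\Gamma(j,n).$$

By (2), each particle $x\ge1$ has $w_n(x)\le R_n/(N+1)$, and $w_n(0)\le M(0,n)+R_n/(N+1)$. The pool at a resampling step contains at least two particles other than $0$. So (P1) gives

$$Z_n\le M(0,n)+R_n,\qquad b_n\vee\alpha_n\le R_n.\tag{5}$$

Moreover,

$$\mathbb E[w_j^+(j-1)^2\mid\mathcal F_{j-1}]=b_j(b_j\vee\alpha_j),\qquad\text{so}\qquad\mathbb EB_j^2\le4\,\mathbb E[b_j(b_j\vee\alpha_j)].\tag{6}$$

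**Lemma 2.** *We have $r:=\max_n\|R_n\|\lesssim\rho T^5$. The events $G_n=\{R_j\le\rho T^{12}\text{ for all }j\le n\}$ satisfy $\mathbb P(G_T^c)\lesssim T^{-13}$.*

*Proof.* We have $g_j\lesssim T$, $\Gamma\lesssim T$ and $M(0,j)\lesssim1$. Thus $\|b_j\|\lesssim\rho T(1+r)$, and (5) and (6) give

$$r\lesssim T^2\{\rho T(1+r)r\}^{1/2}.$$

Since $r$ is finite, $r/(1+r)\lesssim\rho T^5$, which proves the first claim. Chebyshev's inequality and a union bound give the second. ∎

On $G_n$ we have $Z_x\lesssim x^{-1/2}$ for $1\le x\le n$. Also particle $0$ cannot be deleted at a step $j\le n$ with $M(0,j)>\rho T^{12}$, and in particular not up to step $\tau+1$. While it is in the pool, $Z_j\ge M(0,j)$.

The main estimate concerns the standardised weight

$$\tilde w_n(x)=(T/x)^{1/2}(n-x)^{-1/2}u_n(x),\qquad 1\le x<n.$$

**Lemma 3.** *Outside an event of probability at most $T^3e^{-h}$, the following holds for every $n\le\tau+h$ such that $G_n$ occurs. If $x\ge1$ is alive at time $n$ with rank $k$, then*

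$$\tilde w_n(x)\gtrsim(n-x)^{\gamma_k}.\tag{7}$$

*Proof.* For an integer $a\ge1$, call an interval $(s,s+t]\subset(1,\tau]$ *$a$-calm* if $\alpha_j\le av$ throughout it and particle $0$ is alive at its end.

*Step 1: a calm interval produces a long-lived particle.* Consider a block $(s,s+2\ell]\subset(1,\tau]$. Let $\sigma$ be the first $n\ge s$ at which $n=s+2\ell$, or $\alpha_{n+1}>av$, or particle $0$ is dead. This is a stopping time. By (P2),

$$U=\sum_{x=s}^{s+\ell-1}u_\sigma(x)\qquad\text{satisfies}\qquad\mathbb E[U\mid\mathcal F_s]=\ell.$$

Terms with $x\ge\sigma$ equal one. At most $N$ other terms are non-zero. For these, $\rho Z_xM(x,j)\gtrsim v\ell^{-1/2}$, so (1) gives $u_\sigma(x)\lesssim a\sqrt\ell$. Hence

$$\mathbb P(U>0\mid\mathcal F_s)\gtrsim\frac{\ell}{\ell+a\sqrt\ell}.$$

If the block is calm and $U>0$, a particle in $[s,s+\ell)$ is alive at time $s+2\ell$.

Use enough consecutive blocks that the probability of all having $U=0$ is at most $e^{-h}$. Their total length is some $\psi(\ell,a)\lesssim\ell+a\sqrt\ell$. Take a union bound over $s,\ell,a\le T$. Outside an event of probability $T^3e^{-h}$, every $a$-calm interval $(s,s+t]$ with $t\ge\psi(\ell,a)$ contains an interval $(s',s'+\ell]$ throughout which some particle in $[s,s')$ is alive.

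*Step 2: nesting.* Put $t_0=1$ and $t_k=\psi(t_{k-1},a)$. Induction gives $t_k\lesssim a^{1/\gamma_k}$ for $1\le k\le N$.

Every $a$-calm interval $(s,s+t]$ with $t\ge t_k$ contains a time at which $k$ particles $z\ge s$ are alive. This is trivial for $k=0$. For the inductive step, apply Step 1 with $\ell=t_{k-1}$, and then the statement for $k-1$ inside $(s',s'+\ell]$.

*Step 3: conclusion.* Let $\ell=n-x$. If $\ell\lesssim1$, (7) follows from $u_n(x)\ge1$. Otherwise apply (D4) with length $(n\wedge\tau)-x\ge\ell/2$. We obtain an interval $(s,s+t]$ with $s>x$ and $t\gtrsim\ell$.

By (P3), at most $k-1$ particles younger than $x$ are alive at any time in this interval. It is therefore not $a$-calm for any $a$ with $t_k\le t$. Particle $0$ is alive at its end, so it contains a step $j$ with $\alpha_j\gtrsim v\ell^{\gamma_k}$. Now (1), $Z_x\lesssim x^{-1/2}$ and $M(x,j)\lesssim\ell^{-1/2}$ give (7). ∎

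Fix the implied factor in (7). Let $H_n\in\mathcal F_n$ be the event that $G_n$ occurs and (7) holds at all times up to $n\wedge(\tau+h)$. Then $\mathbb P(H_T^c)\lesssim T^{-13}$. On $H_n$, for $n\le\tau+h$, $\lambda\in[0,1]$ and $x\ge1$ alive with rank $k$,

$$\tilde w_n(x)^\lambda\lesssim(T/x)^{1/2}(n-x)^{-1/2-(1-\lambda)\gamma_k}\,u_n(x).\tag{8}$$

The useful choice is $\lambda=2^{-k}$, for which $(1-\lambda)\gamma_k=1/2$. For $n$ of order $T$ and fixed $s\ge0$, note that

$$\sum_{x=1}^{n-1}(T/x)^{1/2}(n-x)^{-1+s}\lesssim T^s.\tag{9}$$

For the lower bounds we force chosen particles to survive, in the spirit of the extended target of Whiteley et al. [2011]. Given a set $X$ of *marked* particles, define a law $\mathbb Q_X$ as follows. At step $n$, delete an unmarked $z$ with probability

$$d_n(z)\Big/\prod_{x\in X}(1-d_n(x)),$$

where $d_n=0$ outside the pool. With the remaining probability, *abort* the run.

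On runs not aborted by time $n$, the density of $\mathbb Q_X$ with respect to $\mathbb P$ is $\prod_{x\in X}u_n(x)$. The same holds at bounded stopping times, and $\mathbb Q_\emptyset=\mathbb P$. For any marked $z$, the abort probability is at most $\sum_{x\in X\setminus\{z\}}d_n(x)/(1-d_n(z))$, the quantity in (P4).

**Lemma 4.** *Let $\tau/2\le n\le\tau$. The following bounds hold under $\mathbb Q_X$, uniformly in $X$.*

1. *The probability that step $n$ is completed, $H_n$ occurs, and an unmarked $x\ge1$ with $n-x\ge\ell$ is alive at time $n$ is $\lesssim\ell^{-\chi}$.*
2. *Let $a\ge1$ and $0\le j\le m$. The probability that step $n$ is reached, $H_{n-1}$ occurs, $\alpha_n>av$, and the $j$ youngest particles alive at time $n-1$ are unmarked is $\lesssim(\xi_n/a)^{1-2^{-j}}$.*

*Proof.* 1. Particle $0$ is alive, so $x$ has rank at most $m$. By (8) with $\lambda=0$,

$$1\lesssim(T/x)^{1/2}(n-x)^{-1-\chi}u_n(x).$$

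Sum over unmarked $x\le n-\ell$. By (P2), each $u_n(x)$ has $\mathbb Q_X$-mean at most one on unaborted runs.

2. On $H_{n-1}$ we have $b_n\lesssim v\xi_n$. So either the bound is trivial or $b_n\le av/2$. In the latter case, (P1) shows that the $j$ youngest particles $z_1,\dots,z_j$ satisfy

$$av/2\le w_n(z_k)\lesssim v\xi_n\tilde w_{n-1}(z_k).$$

Hence $1\lesssim\prod_{k\le j}\{\xi_n\tilde w_{n-1}(z_k)/a\}^{2^{-k}}$. Apply (8) with $\lambda=2^{-k}$, sum over distinct unmarked $z_1,\dots,z_j$, and use (P2) and (9). ∎

**Lemma 5.** *With $n=\tau_K+1$, we have $V_N\gtrsim v^{-2K}\,\mathbb E[b_n\alpha_n]$.*

*Proof.* By (P2), $\mathbb EZ_T$ is the sum, over configurations with any number $k$ of change-points, of $\rho^k$ times the product of $M$ over the segments. We split the sum into three parts.

- Configurations with $k>K$ contribute at most $\sum_{k>K}(\rho T)^kT^{2k+2}\le v^KT^{-1/2}$, since $M\le T^2$.
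- Those with $k\le K$ which miss some $J_i$ contribute at most $T^Ce^{-ch}$, by (D2).
- The remaining $O(h^K)$ configurations each contribute $\lesssim v^KT^{-1/2}$.

Thus $\mathbb EZ_T\lesssim v^KT^{-1/2}$. On the other hand $Z_T\ge w_T(\tau_K)$. By (P2), Jensen's inequality and (6),

$$\mathbb EZ_T^2\ge\{M(\tau_K,T)/g_n\}^2\,\mathbb E[b_n\alpha_n]\gtrsim T^{-1}\mathbb E[b_n\alpha_n].\qquad∎$$

### 6.4 Proofs

**Proof of Theorem 1, part 1.** Let $n\in J_1$, and let $z_1,\dots,z_m$ be the youngest particles alive at time $n$, in order of rank. None is particle $0$. On $H_n$,

$$\alpha_n\le w_n^+(z_k)\lesssim v\,\tilde w_n(z_k)\qquad\text{for each }k.$$

Take the geometric mean of these bounds with exponents $\lambda_k=2^{-k}$ for $k<m$ and $\lambda_m=2^{1-m}$, which sum to one. We have $(1-\lambda_k)\gamma_k=1/2$ for $k<m$, and $(1-\lambda_m)\gamma_m=1/2-\chi$. By (8),

$$\alpha_n\lesssim v\,(n-z_m)^\chi\prod_{k=1}^m(T/z_k)^{1/2}(n-z_k)^{-1}u_n(z_k).$$

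Bound the right side by its sum over all distinct $z_1,\dots,z_m$. Then (P2) and (9) give

$$\mathbb E[\alpha_n;H_n]\lesssim vT^\chi.$$

On $H_T$ we have $b_n\lesssim v$. Off $H_T$, (5) and the Cauchy–Schwarz inequality give

$$\mathbb E[b_n(b_n\vee\alpha_n);H_T^c]\lesssim\rho\{T^{-1/2}r\,\mathbb P(H_T^c)^{1/2}+r^2\}\lesssim v^2.$$

So (6) yields $\|B_n\|\lesssim vT^{\chi/2}$ on $J_1$. We now bound the sum defining $R_T$ in three ranges.

- For $j\in J_1$, $\Gamma(j,T)\lesssim T^{-1/2}$ by (D3). The total is $\lesssim vT^{(\chi-1)/2}$.
- For $j<\tau-h$, $\|B_j\|\lesssim1$ and $\Gamma(j,T)\lesssim e^{-ch}$. The total is smaller than any power of $1/T$.
- For $j>\tau+h$, $M(0,j-1)\lesssim e^{-ch}$. Hence $\|b_j\|\lesssim\rho^2T^6$ and $\|B_j\|\lesssim\rho^{3/2}T^{11/2}$. Since $\Gamma(j,T)\lesssim1$, the total is $\lesssim\rho^{3/2}T^{13/2}\le vT^{-1/2}$.

Also $M(0,T)\lesssim e^{-ch}$. Therefore $\|Z_T\|\lesssim vT^{(\chi-1)/2}$. Finally,

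$$\mathbb EZ_T\ge\rho M(0,\tau)M(\tau,T)\gtrsim vT^{-1/2},$$

so $V_N\lesssim T^\chi$. ∎

**Proof of Theorem 1, part 2.**

*Step 1: choice of scales.* Fix $0<\varepsilon<1/(8m)$. For $1\le k\le m$ put

$$a_k=T^{\gamma_m-(m+1-k)\varepsilon},\qquad \ell_k=\lceil a_k^{1/\gamma_k}\rceil,\qquad I_k=(\tau-2\ell_k,\tau-\ell_k].$$

Then $T^\varepsilon\ll\ell_1\ll\dots\ll\ell_m\ll T$. By (3), $\xi_n\ge g_n\ge c$ for $n\le\tau$. So by (D5), at least half of the points $x\in I_k$ are *regular*, meaning that

$$\xi_{x+1}\lesssim1,\qquad\sum_{x<n\le x+\lceil T^\varepsilon\rceil}g_n\lesssim T^\varepsilon.$$

*Step 2: a marked run.* Fix regular points $x_k\in I_k$ and let $X=\{x_1,\dots,x_m\}$. Put $x_0=\tau$ and $n_k=x_k+\lceil T^\varepsilon\rceil$. Let $\sigma$ be the smaller of $\tau$ and the first $n$ at which $H_n$ fails.

Run the filter under $\mathbb Q_X$ until $\sigma$. Halt it early if it aborts, or if for some $k$ either of the following occurs:

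(i) at time $n_k$, $H_{n_k}$ holds and an unmarked particle in $[1,x_k)$ is alive;

(ii) the run reaches step $x_k+1$ and $\alpha_{x_k+1}>vT^\varepsilon$.

By part 1 of Lemma 4, (i) has probability $\lesssim T^{-\varepsilon\chi}$. If the run reaches step $x_k+1$, the youngest alive particle is unmarked. For $k<m$ this is because (i) did not occur for $k+1$. Part 2 of Lemma 4, with $j=1$, shows that (ii) has probability $\lesssim T^{-\varepsilon/2}$.

Call the steps $x_k<n\le x_{k-1}$ *phase $k$*. Let $F_k$ be the sum of $g_n$ over the steps of phase $k$ which are reached and have $\alpha_n>a_kv$. At a step $n>n_k$ of this phase, the $k-1$ youngest alive particles are unmarked. Lemma 4, regularity and (D5) give

$$\mathbb E_{\mathbb Q_X}F_k\lesssim T^\varepsilon+a_k^{-(1-2^{1-k})}\sum_{\tau-2\ell_k<n\le\tau}g_n\xi_n^{1-2^{1-k}}\lesssim T^\varepsilon+\ell_ka_k^{-(1-2^{1-k})}\lesssim a_k.\tag{10}$$

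Next we bound the probability of an abort. In phase $k$, each $x_i$ with $i>k$ has rank at most $i$ and age at least $\ell_i/2$. By (7) and (D1),

$$w_n(x_i)\gtrsim va_i\ge va_kT^\varepsilon.$$

Unless (ii) occurs, no abort is possible at step $x_k+1$. At a later step of the phase, (P4) with $z=x_k$ bounds the abort probability by

$$\lesssim\frac{g_n\mathbb I[\alpha_n>a_kv]}{a_kT^\varepsilon}.$$

By (10), the total abort probability is $\lesssim T^{-\varepsilon}$. Thus, with $\mathbb Q_X$-probability at least $1/2$, the run reaches $\sigma$ without being halted and $F_k\le a_kT^{\varepsilon/2}$ for every $k$.

*Step 3: the multipliers.* On this event, $\rho Z_{x_k}M(x_k,n)\gtrsim v\ell_k^{-1/2}$ for $x_k<n\le\sigma$. A step with $\alpha_n\le a_kv$, which includes the birth step, cannot raise $u(x_k)$ beyond $\lesssim a_k\ell_k^{1/2}$. By (P1), any other step raises it by $\lesssim g_n\ell_k^{1/2}$, and such a step is counted in some $F_j$ with $j\le k$. Therefore

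$$u_\sigma(x_k)\le U_k:=T^\varepsilon a_k\ell_k^{1/2}.$$

Returning to $\mathbb P$ and summing over the regular choices of $X$, we find that

$$Y=\prod_{k=1}^m\sum_{x\in I_k}u_\sigma(x)\,\mathbb I[u_\sigma(x)\le U_k]\qquad\text{satisfies}\qquad\mathbb EY\gtrsim\prod_k\ell_k.$$

But $Y\le\prod_k(\ell_k+NU_k)\lesssim\prod_kU_k$. Consequently

$$\mathbb P(Y>0)\gtrsim T^{-m\varepsilon}\prod_k\frac{\ell_k^{1/2}}{a_k}\ge T^{-m\varepsilon}\prod_ka_k^{-2^{-k}}\ge T^{-1/2-m\varepsilon}.$$

The last inequality uses $\gamma_m(1-2^{-m})=1/2$.

*Step 4: conclusion.* Removing $H_T^c$ does not affect this bound. On $\{Y>0\}\cap H_T$, the particles alive at time $\tau$ are $0$ and one particle from each $I_k$. By (7) and (D1), all of them have weight $\gtrsim va_1$ at step $\tau+1$. So $\alpha_{\tau+1}\gtrsim va_1$ by (P1), while $b_{\tau+1}\gtrsim v$. Lemma 5 gives

$$V_N\gtrsim a_1T^{-1/2-m\varepsilon}=T^{\chi-2m\varepsilon}.$$

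Since $\varepsilon$ can be arbitrarily small, the result follows. ∎

**Proof of Theorem 2.** Let $k_{-1}=0$ and $k_i=\lceil A^i\varepsilon\log T\rceil$ for $0\le i\le2m$. The constants $c,C$ below come from Lemma 1 and do not depend on $A$ or $\varepsilon$. We first take $A$ large in terms of $c$ and $C$. We then take $\varepsilon$ small enough that

$$q:=e^{-4Ck_{2m}}\ge T^{-1/4}.$$

As long as $G$ holds, (D1) shows that particle $0$ survives through step $\tau+k_{2m}+1$. Hence, for $|x-\tau|\le k$ with $1\le k\le k_{2m}$, on $G_x$,

$$\rho Z_xM(x,n)\gtrsim ve^{-Ck}(n-x)^{-1/2},\qquad x<n\le\tau_2+1.\tag{11}$$

By (5) and (D2), on $G_{n-1}$,

$$b_n\lesssim ve^{-c(n-\tau)}+\rho^2T^{13},\qquad\tau<n\le\tau_2.\tag{12}$$

Combining these, for $0\le k'\le k_{2m}$ and $x$ as in (11),

$$\sum_{x\vee(\tau+k')<n\le\tau_2}\frac{b_n\,\mathbb I[G_{n-1}]}{\rho Z_xM(x,n)}\lesssim e^{Ck}(e^{-ck'}+T^{-5}).\tag{13}$$

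*Step 1: filling the places near the first change.* For $0\le i\le m$, let $\mathcal E_i$ be the event that, at time $s_i=\tau+k_{2i}$:

- $G_{s_i}$ holds;
- no particle in $[1,\tau-T^\varepsilon]$ is alive;
- at least $i$ particles with $|x-\tau|\le k_{2i-1}$ are alive.

On $\mathcal E_i$, let $X$ be the set of the $i$ oldest particles of the last kind. We prove by induction that

$$\mathbb P(\mathcal E_i)\gtrsim e^{-4Ck_{2i-1}}.\tag{14}$$

For $i=0$, part 1 of Lemma 4 gives $\mathbb P(\mathcal E_0)\to1$.

Suppose (14) holds for $i$. Apply (P1) and (13) with $k'=k_{2i}$. Given $\mathcal E_i$, the probability that a member of $X$ is deleted by time $\tau_2$ while $G$ still holds is $o(1)$. Since $\mathbb P(G_T^c)\lesssim T^{-13}$,

$$\mathbb P(\mathcal E_i,\ G_T,\ X\text{ alive at }\tau_2)\ge\mathbb P(\mathcal E_i)/2.\tag{15}$$

Now let $i<m$, $k=k_{2i+1}$ and $n=\tau+k+1$. By (P2), Lemma 2 and (D2), the particles in $(\tau-T^\varepsilon,\tau-k)$ have expected total weight $\lesssim vT^\varepsilon e^{-ck}$ at step $n$. Their total weight therefore exceeds $ve^{-ck/2}$ with probability $o(\mathbb P(\mathcal E_i))$, because $A$ is large.

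So with probability at least $\mathbb P(\mathcal E_i)/3$, this weight bound holds, $\mathcal E_i$ and $G_{n-1}$ occur, and $X$ is alive at time $n-1$. As $i\le N-2$, some particle $z\notin X\cup\{0\}$ is also alive. We choose a *candidate* as follows.

- If $z\ge\tau-k$, the candidate is $z$, from time $n-1$.
- Otherwise $\alpha_n\le w_n(z)+b_n\lesssim ve^{-ck/2}$. By (11), this is below every weight in $X$, so $X$ survives step $n$. The newborn survives with probability $1\wedge b_n/\alpha_n\gtrsim e^{-Ck}$. It is then the candidate, from time $n$.

Condition each further step on the survival of the candidate, stopping at $s_{i+1}$ or when $G$ fails. By (P4) and (13), a member of $X$ is deleted with probability $o(1)$ under this law. The density of this law is the factor by which the candidate's multiplier grows. By (P1) and (13) with $k'=0$, that factor is $\lesssim e^{Ck}$. It follows that

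$$\mathbb P(\mathcal E_{i+1})+\mathbb P(G_T^c)\gtrsim e^{-2Ck}\,\mathbb P(\mathcal E_i).$$

This proves (14) for $i+1$. In particular (15) holds for $i=m$, with $\mathbb P(\mathcal E_m)\gtrsim q$.

*Step 2: the last place is light.* On $\mathcal E_m$ we have $|X|=N-1$. By (11), every member of $X$ has weight

$$\gtrsim vqT^{-1/2}\ge\rho T^{-5/4}\tag{16}$$

for as long as it remains in the pool, up to step $\tau_2+1$. For $\tau+h\le x<\tau_2$, let $\mathcal A_x$ be the event that $\mathcal E_m$ and $G_x$ occur and $X$ is alive at time $x$. By (15), $\mathbb P(\mathcal A_x)\gtrsim q$.

Let $n_*$ be the first $n>\tau$ with $M(0,n)\le\rho T^{13}$. By (D1) and (D2), $s_m<n_*\le\tau+h$. By (D2) and (D3), $M(0,z)\lesssim\rho T^{13}$ for all $z\ge n_*-1$.

On $\mathcal A_x$, the particles alive at time $n_*-1$ are exactly $X\cup\{0\}$. So the two members of the pool outside $X$ at step $x+1$ belong to $\{0\}\cup[n_*-1,x]$. The expected total weight of this set at that step is at most

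$$M(0,x+1)+\sum_{z=n_*-1}^x\rho\,\mathbb E[Z_z]M(z,x+1)\lesssim\rho^2T^{15}.$$

By (P1) and Markov's inequality, $\mathbb P(\mathcal A_x,\ \alpha_{x+1}>\rho^2T^{16})\lesssim T^{-1}$. Hence the event

$$\mathcal A'_x=\mathcal A_x\cap\{\alpha_{x+1}\le\rho^2T^{16}\}\in\mathcal F_x$$

has probability $\gtrsim q$.

On $\mathcal A_x'$, we claim that the following holds at each step $n\le\tau_2+1$ with $x$ in the pool: $Z_n\le\rho T^{14}$, and $\alpha_n$ is below every weight in $X$. We argue by induction on $n$.

Initially $Z_x\le2\rho T^{12}$. While the members of $X$ are unaffected by resampling, their total weight is $\lesssim\rho T^{13}$, by (D2). The inductive hypothesis gives $b_j\lesssim\rho^2T^{15}$ for $x<j\le n$. Then (2) and (P1) give

$$w_n(x)\vee\alpha_n\lesssim\rho^2T^{17}\lesssim\rho T^{-3}.$$

Comparison with (16) proves the claim.

*Step 3: conclusion.* Let $n=\tau_2+1$. On the event $\mathcal A'_x\cap\{x\text{ alive at }\tau_2\}$, the alive particles at time $\tau_2$ are exactly $X\cup\{x\}$. These events are therefore disjoint for different $x$.

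On each of them, $x$ is the lightest particle apart from the newborn, so $\alpha_n\ge w_n(x)$ by (P1). Also $b_n\gtrsim v^2q$ by (16). By (P2), (16) and (D1),

$$\mathbb E[w_n(x);\mathcal A'_x]=M(x,n)\,\mathbb E[\rho Z_x;\mathcal A'_x]\gtrsim v^2q^2T^{-1/2}.$$

The number of values of $x$ is of order $T$. Summing over them gives $\mathbb E[b_n\alpha_n]\gtrsim v^4q^3T^{1/2}$, and Lemma 5 yields

$$V_N\gtrsim q^3T^{1/2}.$$

Since $q\ge T^{-O(\varepsilon)}$ and $\varepsilon$ can be arbitrarily small, the theorem follows. ∎

**Proof of the Corollary.** Let $\varrho(z)=\mathbb E[1\wedge\zeta/z]$ be the acceptance probability from state $z$. For non-negative $\zeta$ with mean one, Deligiannidis and Lee [2018, Lemma 1 of the arXiv version] show that

$$\frac1{z+\mathbb E\zeta^2}\le\varrho(z)\le\frac1z.$$

The mean holding time is $\mathbb E[\zeta/\varrho(\zeta)]$, which therefore lies between $V_N$ and $2V_N$. ∎
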